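\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\prop}{\mathsf{prop}}
\newcommand{\usw}{\mathsf{usw}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\textsc{Frugal-Filling}}
\newcommand{\FR}{\textsc{Frugal-Ranking}}
\newcommand{\EF}{\textsc{Equal-Filling}}

\title{The Welfare Cost of Class Fairness in Online Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online class matching, items arrive one at a time and are matched on arrival to offline agents who are divided into classes. For divisible items, Hosseini, Huang, Igarashi, and Shah gave a non-wasteful algorithm that approximates class envy-freeness and class proportionality within $1-1/e$, and utilitarian welfare within $1/2$. Later algorithms exceed $1/2$ for welfare only by weakening the fairness guarantee.

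We keep both fairness ratios at $1-1/e$ and raise the welfare ratio to about $0.5436$. More generally, for each $0<\alpha\le 1-1/e$ we give a deterministic non-wasteful algorithm for divisible items with ratio $\alpha$ for both fairness notions and welfare ratio
\[
\rho(\alpha)=1-\frac{1}{e\alpha}\,W\!\left(\frac{\alpha}{1-\alpha}\right),
\]
where $W$ is the Lambert function. When the number of classes is unrestricted, this is the exact trade-off between class envy-freeness and welfare for deterministic algorithms. For indivisible items, we show that a randomized algorithm attains the same guarantees in expectation against an oblivious adversary; we do not bound its running time. Its welfare ratio at $\alpha=1-1/e$ is optimal among all randomized $(1-1/e)$-class proportional algorithms, again for an unrestricted number of classes.
\end{abstract}

\section{Introduction}

A platform that hands out donations, rides, or advertising slots must usually place each resource before it sees the next. If its only aim is to place as many as possible, the problem is well understood: the best competitive ratio is $1-1/e$, for randomized algorithms with indivisible items \citep{KVV} and for deterministic algorithms with divisible items \citep{KP}. Often, however, the recipients belong to communities that expect equal treatment. Meeting this expectation costs some efficiency, and the platform needs to know how much.

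\paragraph{Class fairness.}
\citet{HHIS} formalized the problem through class envy-freeness (CEF) and class proportionality (CPROP), with efficiency measured by non-wastefulness (NW) and utilitarian social welfare (USW). Their main theorem for divisible items states that the algorithm \EF{} is non-wasteful, $(1-1/e)$-CEF, $(1-1/e)$-CPROP, and $1/2$-USW. The last guarantee holds for every non-wasteful matching, and they asked whether a fair algorithm can do better.

\citet{BS} showed that it can if some fairness is given up. Their algorithm runs \EF{} until the agents reach a load of $\gamma$, and then ignores the classes. It is $(1-e^{-\gamma})$-CEF and $(1-\frac{e^{\gamma-1}}{1+\gamma})$-USW. At the original fairness level we have $\gamma=1$, and the welfare ratio is again $1/2$.

\paragraph{The limits of a fixed threshold.}
The load that an agent needs for her class to be treated fairly depends on the input.

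\begin{example}
Consider the following instance of \citet{HHIS}. There are $n$ singleton classes and one class of $n$ agents. First come $n$ items that everyone likes, and then one private item for each singleton. \EF{} nearly saturates the singletons with the common items, so its welfare is about $n$ when $2n$ is possible. Much of this loss is unnecessary. A singleton values no bundle above $1$, so a load of $1-1/e$ already meets its fairness guarantee.

We cannot simply set $\gamma=1-1/e$, though. Suppose that a class of $n$ agents competes with a very large class that likes everything, and that its least loaded remaining agent loses interest after every second item. With threshold $\gamma$ the class collects only about $(1-e^{-\gamma})n$, while it values the other bundle at $n$. Here we need $\gamma=1$.
\end{example}

This leads to the questions that we study.
\begin{quote}
\emph{Can welfare be improved with no loss in fairness? What is the best welfare ratio at each level of class envy-freeness, and can it also be reached with indivisible items?}
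\end{quote}

\subsection{Our Results}

For $0<\alpha\le 1-1/e$, let
\begin{equation}\label{eq:rho}
\rho(\alpha)=1-\frac{1}{e\alpha}\,W\!\left(\frac{\alpha}{1-\alpha}\right),
\end{equation}
where $W(x)$ is the positive solution of $We^W=x$. In particular, $\rho(1-1/e)=1-\frac{W(e-1)}{e-1}\approx 0.5436$. Table~\ref{tab} compares this curve with earlier bounds. Both of our impossibility results use instances with many classes.

\begin{itemize}
\item \textbf{Divisible matching.} The deterministic algorithm \FF{} is non-wasteful, $\alpha$-CEF, $\alpha$-CPROP, and $\rho(\alpha)$-USW (Theorem~\ref{thm:div}). At $\alpha=1-1/e$ it retains every guarantee of \EF{} and improves the welfare ratio. It strictly improves on the guarantee of \citet{BS} at every $\alpha\in(0,1-1/e]$.

\item \textbf{The exact deterministic trade-off.} No deterministic $\alpha$-CEF algorithm has a welfare ratio above $\rho(\alpha)$, even if it may waste items. For $\alpha>1-1/e$, no such algorithm has any positive welfare ratio (Theorem~\ref{thm:cef}). As a by-product, a deterministic non-wasteful algorithm cannot beat $(1-1/e)$-CEF, as \citet{HHIS} conjectured.

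\item \textbf{Indivisible matching.} There is a randomized non-wasteful algorithm that is $\alpha$-CEF, $\alpha$-CPROP, and $\rho(\alpha)$-USW in expectation (Theorem~\ref{thm:rand}). We make no claim about its running time. No randomized $(1-1/e)$-CPROP algorithm has a welfare ratio above $\rho(1-1/e)$ (Theorem~\ref{thm:cprop}).
\end{itemize}

Both algorithms rest on one device, which we call a ledger. It compares what a class has been promised with the cheapest vertex covers of the claims that the class has accumulated, and it increases the promise only when this comparison requires it. We prove that the resulting promises are spread over the agents evenly enough to do little harm to welfare.

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
 & Welfare ratio & $\alpha=1/4$ & $\alpha=1/2$ & $\alpha=1-1/e$\\
\midrule
Algorithm of \citet{HHIS} & $1/2$ & 0.5000 & 0.5000 & 0.5000\\
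Algorithm of \citet{BS} & $1-\frac{e^{\gamma-1}}{1+\gamma}$ & 0.6191 & 0.5654 & 0.5000\\
\textbf{Our algorithm and upper bound} & $\rho(\alpha)$ & \textbf{0.6209} & \textbf{0.5827} & \textbf{0.5436}\\
Upper bound of \citet{BS} & $1-\frac{e^{\alpha-1}}{1+\alpha}$ & 0.6221 & 0.5956 & 0.5759\\
\bottomrule
\end{tabular}
\caption{Welfare of deterministic $\alpha$-CEF algorithms for divisible items, rounded to four places, with $\gamma=-\ln(1-\alpha)$. The bound in the last row assumes non-wastefulness and also covers randomized algorithms.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Online matching.}
Our algorithms modify water-filling \citep{KP} and \textsc{Ranking} \citep{KVV}, and our hard instances are assembled from the triangular graphs of \citet{KVV}. The welfare analyses follow the primal-dual method of \citet{DJK}, from whom we also take the comparison with a run in which one agent is deleted. \citet{BDK} show that water-filling is minimax optimal for symmetric concave functions of the loads. We also need to control a concave function of the loads, but for a process that declines much of what it is offered.

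\paragraph{Fair division.}
Valuing another group's bundle by a maximum matching goes back to \citet{BCEZ}. Our randomized algorithm lets the classes claim small amounts of an item's probability in turn, which is similar in spirit to the eating procedure of \citet{BM}.

\paragraph{Fairness in online matching.}
For indivisible items, \citet{HHIS} obtained $0.593$-CPROP and $1/2$-USW by a randomized non-wasteful algorithm. \citet{HJSSS} obtained $1/2$ for all of CEF, CPROP, and USW, and \citet{BS} obtained $\gamma/2$-CEF with $(1-\frac{e^{\gamma-1}}{1+\gamma})$-USW. Theorem~\ref{thm:rand} improves on each of these combinations. On the negative side, \citet{HJSSS} bounded the CEF ratio of deterministic non-wasteful algorithms for divisible items by $0.677$. They also bounded the welfare ratio of non-wasteful $\alpha$-CEF algorithms by $1/(1+\alpha)$, which \citet{BS} strengthened as shown in Table~\ref{tab}.

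We reuse three ideas from these papers. Averaging vertex covers over water levels with exponential weights is due to \citet{HHIS}. Serving fairness first and placing the remainder efficiently is due to \citet{BS}. Hard instances with a phase of common items followed by a phase of private items appear in all three, and \citet{BS} made the second phase triangular. Our contributions are the ledgers, their use with random ranks, and the first phase of our hard instances.

\section{Model}\label{sec:model}

We use the model of \citet{HHIS}. A bipartite graph $(N,M,E)$ records which agents in $N$ like which items in $M$. The agents form $k$ classes $N_1,\dots,N_k$, and $N_{i,o}$ denotes the members of class $i$ who like item $o$.

\paragraph{Matching.}
A matching $X=(x_{a,o})$ puts non-negative weights on the edges, with total at most $1$ at each vertex. It is indivisible if all weights are $0$ or $1$. The \emph{load} of agent $a$ is $x_a=\sum_o x_{a,o}$. The \emph{bundle} of class $i$ is the vector $Y_i=(\sum_{a\in N_i}x_{a,o})_{o\in M}$.

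\paragraph{Class valuations.}
Class $i$ has value $V_i(X)=\sum_{a\in N_i}x_a$. For $y\in[0,1]^M$, its \emph{optimistic value} $V_i^*(y)$ is the largest size of a fractional matching of $N_i$ that uses at most $y_o$ of each item $o$. This function is monotone and concave. Every set $Q\subseteq N_i$ gives the vertex cover bound
\begin{equation}\label{eq:cover}
V_i^*(y)\le |Q|+\sum_{o:\,N_{i,o}\not\subseteq Q}y_o .
\end{equation}

\subsection{Solution Concepts}

The proportional share of class $i$ is $\prop_i=\max_X\min_j V_i^*(Y_j(X))$, where $X$ ranges over divisible matchings. Concavity and monotonicity give
\begin{equation}\label{eq:prop}
\prop_i\le V_i^*(\one/k).
\end{equation}
Let $\usw(X)=\sum_a x_a$, and let $\opt$ be the size of a maximum matching.

\begin{definition}
A matching $X$ is
\begin{itemize}
\item \emph{$\alpha$-CEF} if $V_i(X)\ge\alpha V_i^*(Y_j)$ for all classes $i,j$;
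\item \emph{$\alpha$-CPROP} if $V_i(X)\ge\alpha\,\prop_i$ for all classes $i$;
\item \emph{$\beta$-USW} if $\usw(X)\ge\beta\,\opt$;
\item \emph{non-wasteful} if every edge has an endpoint whose total weight is $1$.
\end{itemize}
\end{definition}

Every non-wasteful matching is $1/2$-USW \citep[Proposition~1]{HHIS}.

\subsection{Online Model}

The agents and classes are known at the start. Each item reveals its edges on arrival, and its weights are then fixed for good. The number of items is unknown, so an algorithm's guarantees hold after every prefix of the input. A randomized algorithm faces an input fixed in advance. For such an algorithm we take expectations on both sides of the three inequalities above, and we require non-wastefulness with probability one.

\section{Balanced Ledgers}\label{sec:ledger}

This section develops the tool behind both algorithms. Fix $\alpha\in(0,1-1/e]$.

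\subsection{The Trade-off Curve}

Let $\tau=-\ln(1-\alpha)\in(0,1]$, and let $\sigma\in(0,\tau)$ be the unique solution of
\begin{equation}\label{eq:sigma}
\sigma+\alpha e^\sigma=\tau .
\end{equation}
Put $c=e^{\sigma-1}$ and $\rho=1-c$. The number $u=\alpha e^\sigma$ satisfies $ue^u=\alpha e^\tau=\alpha/(1-\alpha)$, so $\rho$ equals $\rho(\alpha)$ from \eqref{eq:rho}.\footnote{Since $e^\tau-1>(1+\tau)\ln(1+\tau)$, the left side of \eqref{eq:sigma} exceeds $\tau$ at the point $\tau-\ln(1+\tau)$. Hence $c<e^{\tau-1}/(1+\tau)$, which is the strict improvement over \citet{BS}.} For $x\in[0,1]$, define
\[
\varphi(x)=\max\{e^{x-1}-c,\,0\},\qquad \psi(x)=cx-\varphi(x).
\]
The function $\varphi$ will be the dual value of an agent. It is non-decreasing with $\varphi(0)=0$ and $\varphi(1)=\rho$, and for $x\neq\sigma$,
\begin{equation}\label{eq:phi}
\rho+\varphi'(x)=1-\psi'(x),\qquad \rho+\varphi'(x)-\varphi(x)\le1 .
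\end{equation}
The function $\psi$ will measure the surplus, possibly negative, left in the welfare analysis when an agent is filled to level $x$ for reasons of fairness.

Let $\mu$ be the measure with an atom of mass $c$ at $\sigma$ and density $e^{\theta-1}$ on $(\sigma,\tau]$. Its total mass is $e^{\tau-1}\le1$. Let $\kappa=e^{\tau-1}-c\in(0,1)$.

\begin{lemma}\label{lem:mu}
We have $\int(1-e^{-\theta})\dif\mu(\theta)=\alpha\kappa$. Moreover, for all $x\in[0,1]$,
\[
\psi(x)\le\int\min\{x,\theta\}\dif\mu(\theta)-\kappa x,
\]
with equality if $x\le\tau$.
\end{lemma}

\begin{proof}
The first integral is $e^{\tau-1}-\frac1e-\frac{\tau-\sigma}{e}$, which equals $\alpha e^{\tau-1}-\alpha c$ by \eqref{eq:sigma}. Both sides of the inequality vanish at $0$. Both have derivative $c$ on $(0,\sigma)$ and $c-e^{x-1}$ on $(\sigma,\tau)$. On $(\tau,1)$ their derivatives are $c-e^{x-1}$ and $c-e^{\tau-1}$, respectively.
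\end{proof}

\subsection{Ledgers and Their Updates}

Let $(Z,\nu)$ be a finite measure space; all sets and functions below are measurable. For divisible items, $Z$ will be a class with the counting measure, and the reader may keep this case in mind.

A \emph{ledger} consists of a \emph{promise} $f:Z\to[0,\tau]$ and a finite list of \emph{claims} $(C_r,\delta_r)$ with $C_r\subseteq Z$ and $\delta_r\ge0$. Informally, a claim says that another class may have received an amount $\delta_r$ of an item liked by the agents in $C_r$. For a set $R$ of claims let $C_R=\bigcup_{r\in R}C_r$, and define
\[
K(F)=\min_R\Big\{\nu(F\cup C_R)+\sum_{r\notin R}\delta_r\Big\}\qquad(F\subseteq Z).
\]
Thus $K(F)$ is the cost of the cheapest vertex cover that contains $F$. Directly from the definition,
\begin{equation}\label{eq:lip}
0\le K(F')-K(F)\le\nu(F')-\nu(F)\qquad\text{if }F\subseteq F'.
\end{equation}
The next fact is an instance of the principle that partial minimization preserves submodularity \citep{Topkis}.

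\begin{lemma}\label{lem:sub}
If $F\subseteq F'$, then $K(F'\cup C)-K(F')\le K(F\cup C)-K(F)$ for every set $C$.
\end{lemma}

\begin{proof}
Let $R$ and $R'$ attain $K(F\cup C)$ and $K(F')$. Put $P=F\cup C\cup C_R$ and $P'=F'\cup C_{R'}$. Then $F'\cup C\cup C_{R\cup R'}=P\cup P'$ and $F\cup C_{R\cap R'}\subseteq P\cap P'$. Using $R\cup R'$ for $F'\cup C$ and $R\cap R'$ for $F$ gives $K(F'\cup C)+K(F)\le K(F\cup C)+K(F')$.
\end{proof}

Write $F_z=\{f\ge z\}$ and $A(\theta)=\int\min\{f,\theta\}\dif\nu=\int_0^\theta\nu(F_z)\dif z$. For $\theta\in[0,\tau]$, define
\begin{equation}\label{eq:G}
G(\theta)=\int_0^\theta e^z\big(A(z)+\nu(F_z)-K(F_z)\big)\dif z
=e^\theta A(\theta)-\int_0^\theta e^zK(F_z)\dif z .
\end{equation}

\begin{definition}
A ledger is \emph{balanced} if $G(\theta)\ge0$ for all $\theta\in[0,\tau]$ and $G(\tau)=0$.
\end{definition}

The empty ledger, with $f=0$ and no claims, is balanced. Of the two inequalities in the next lemma, the first will give fairness and the second will give welfare. The second depends on the equality $G(\tau)=0$, which says that nothing has been promised in excess.

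\begin{lemma}\label{lem:bal}
Every balanced ledger satisfies $\int f\dif\nu\ge\alpha K(\emptyset)$ and $\int\psi(f)\dif\nu\ge0$.
\end{lemma}

\begin{proof}
The function $z\mapsto K(F_z)$ is non-increasing, so its $e^z$-weighted average over $[0,\theta]$ is non-increasing in $\theta$. By \eqref{eq:G}, for $0<\theta\le\tau$,
\[
\frac{A(\theta)}{1-e^{-\theta}}
\ge\frac{\int_0^\theta e^zK(F_z)\dif z}{e^\theta-1}
\ge\frac{\int_0^\tau e^zK(F_z)\dif z}{e^\tau-1}
=\frac{A(\tau)}{\alpha}.
\]
The last average is at least $K(\emptyset)$, and $A(\tau)=\int f\dif\nu$. This proves the first inequality. By Lemma~\ref{lem:mu} and the same display,
\[
\int\psi(f)\dif\nu=\int A(\theta)\dif\mu(\theta)-\kappa A(\tau)
\ge\frac{A(\tau)}{\alpha}\int(1-e^{-\theta})\dif\mu(\theta)-\kappa A(\tau)=0.\qedhere
\]
\end{proof}

Balance imposes a constraint for every $\theta$. Nevertheless, after a new claim it can be restored by tuning a single water level, at a cost no larger than the claim.

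\begin{lemma}\label{lem:step}
Consider a balanced ledger with promise $f$, and let $\delta\ge0$. For $\ell\in[0,\tau]$, let $f^\ell$ be a function and $C^\ell$ a set such that
\begin{enumerate}
\item[(a)] $f\le f^\ell\le\max\{f,\ell\}$;
\item[(b)] $f^\ell\ge\ell$ on $C^\ell$;
\item[(c)] $f^\ell$ and the indicator of $C^\ell$ depend continuously on $\ell$ in $L^1(\nu)$.
\end{enumerate}
Then there is an $\ell$ with $\int(f^\ell-f)\dif\nu\le\delta$ such that replacing $f$ by $f^\ell$ and appending the claim $(C^\ell,\delta)$ gives a balanced ledger.
\end{lemma}

\begin{proof}
Fix $\ell$, mark the quantities of the updated ledger by $+$, and put $y(\ell)=\int(f^\ell-f)\dif\nu$. Then
\begin{equation}\label{eq:Kplus}
K^+(F)=\min\{K(F)+\delta,\;K(F\cup C^\ell)\}.
\end{equation}
Let $\Delta(z)$ be the change in $A(z)+\nu(F_z)-K(F_z)$, so that $G^+(\theta)=G(\theta)+\int_0^\theta e^z\Delta(z)\dif z$.

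Suppose that $z\le\ell$. Then $C^\ell\subseteq F_z^+$ by (b). Hence $K^+(F_z^+)=K(F_z^+)\le K(F_z)+\nu(F_z^+)-\nu(F_z)$ by \eqref{eq:lip}. Since $A^+\ge A$, we get $\Delta(z)\ge0$.

Suppose that $z>\ell$. By (a), the promise changes only below level $z$. Hence $F_z^+=F_z$ and $A^+(z)=A(z)+y(\ell)$, which gives
\[
\Delta(z)=y(\ell)-\min\{\delta,\;K(F_z\cup C^\ell)-K(F_z)\}.
\]
The set $F_z$ shrinks as $z$ grows, so Lemma~\ref{lem:sub} shows that $\Delta$ is non-increasing on $(\ell,\tau]$. Altogether, $\Delta$ is non-negative up to some point of $[0,\tau]$ and non-positive after it.

We now choose $\ell$. Let $\bar\ell$ be the least $\ell$ with $y(\ell)\ge\delta$, or $\tau$ if there is none. For $\ell=0$ the formulas above give $\Delta\le0$ on $(0,\tau]$, and for $\ell=\bar\ell$ they give $\Delta\ge0$. Moreover, $G^+(\tau)$ is jointly continuous in $(\ell,\delta)$. This follows from (c) and \eqref{eq:Kplus}, because \eqref{eq:lip} implies $|K(F)-K(F')|\le\nu(F\triangle F')$, and any two promises $f,f'$ satisfy $\int_0^\tau\nu(F_z\triangle F'_z)\dif z=\|f-f'\|_1$.

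Hence some $\ell\in[0,\bar\ell]$ has $G^+(\tau)=0$, and it satisfies $y(\ell)\le\delta$. For this $\ell$ we have $\int_0^\tau e^z\Delta(z)\dif z=0$. The sign pattern of $\Delta$ then gives $\int_0^\theta e^z\Delta(z)\dif z\ge0$ for all $\theta\le\tau$. Therefore $G^+\ge G\ge0$.
\end{proof}

\section{Deterministic Algorithms for Divisible Items}\label{sec:div}

We first give an algorithm that attains the curve $\rho(\alpha)$, and then show that no deterministic algorithm passes it.

\subsection{Algorithm \FF}

Each class $i$ keeps a ledger on $N_i$ with the counting measure. We write $K_i$ for its cover function and $f_a$ for the promise to agent $a$. When item $o$ arrives, let $f^\ell$ be obtained by replacing $f_a$ with $\max\{f_a,\ell\}$ for each $a\in N_{i,o}$.

\begin{lemma}\label{lem:offer}
Suppose that the ledger of class $i$ is balanced. For each $s\in[0,1]$, exactly one function in $\{f^\ell:\ell\in[0,\tau]\}$ balances the ledger after the claim $(N_{i,o},s)$ is appended. This function, denoted $f[s]$, is continuous in $s$ and satisfies $\sum_{a\in N_i}(f_a[s]-f_a)\le s$.
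\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} with $C^\ell=N_{i,o}$ gives existence and the bound. Here $K^+$ does not depend on $\ell$. Consider the first expression in \eqref{eq:G}. Raising the promise cannot decrease $\nu(F_z)-K^+(F_z)$, by \eqref{eq:lip}. It cannot decrease $A(z)$ either, and it strictly increases $A(z)$ for $z$ near $\tau$. So only one of the functions $f^\ell$ has $G^+(\tau)=0$.

If $s_t\to s$, then by joint continuity every limit point of the corresponding levels $\ell_t$ gives $G^+(\tau)=0$ for $s$. Uniqueness yields $f[s_t]\to f[s]$.
\end{proof}

\paragraph{Algorithm description.}
The algorithm announces a cap $s$ on the amount of the item that any class may receive. Each class updates its promises on the assumption that a rival reaches the cap. If all the new promises can be kept for $s=1$, the algorithm keeps them and uses the remainder for welfare. Otherwise it lowers the cap until keeping the promises takes exactly the whole item.

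\begin{algorithm}[ht]
\caption{\FF}\label{alg:div}
\DontPrintSemicolon
Start with empty ledgers and the empty matching\;
\For{each arriving item $o$}{
 Let $d(s)=\sum_{a\in N}\max\{f_a[s]-x_a,0\}$, with $f[s]$ given by Lemma~\ref{lem:offer} in each class\;
 If $d(1)\le1$, set $s_o=1$; otherwise choose $s_o\in(0,1)$ with $d(s_o)=1$\;
 In each class $i$, append the claim $(N_{i,o},s_o)$ and replace $f$ by $f[s_o]$\;
 Give each agent $a$ the amount $\max\{f_a-x_a,0\}$ of $o$\label{line:fair}\;
 Pour the rest of $o$ continuously into its least loaded neighbors, regardless of class, until it is used up or all its neighbors have load $1$\label{line:free}\;
}
\end{algorithm}

\begin{theorem}\label{thm:div}
For every $\alpha\in(0,1-1/e]$, \FF{} is a deterministic algorithm for divisible items that is non-wasteful, $\alpha$-CEF, $\alpha$-CPROP, and $\rho(\alpha)$-USW.
\end{theorem}

\begin{proof}
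Between arrivals, every ledger is balanced and $f_a\le x_a$ for all $a$. By Lemma~\ref{lem:offer}, $d$ is continuous and each class contributes at most $s$ to $d(s)$. In particular $d(0)=0$, so $s_o$ exists. Line~\ref{line:fair} uses at most one unit, gives it only to neighbors of $o$, and raises no load above $\tau\le1$. The algorithm is therefore well defined. From now on, $f$ and $x$ denote final values.

\paragraph{NW.} This is ensured by Line~\ref{line:free}.

\paragraph{$\alpha$-CEF and $\alpha$-CPROP.}
We claim that $s_o\ge1/k$ and that no class receives more than $s_o$ of item $o$. Both statements are clear if $s_o=1$. Otherwise $1=d(s_o)\le ks_o$, and Line~\ref{line:fair} distributes the entire item, giving at most $s_o$ to each class.

Thus the vector $s=(s_o)_{o\in M}$ dominates $\one/k$ and every bundle $Y_j$. Applying \eqref{eq:cover} with $Q=C_R$, where $R$ attains $K_i(\emptyset)$, gives $V_i^*(s)\le K_i(\emptyset)$. By Lemma~\ref{lem:bal} and \eqref{eq:prop},
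\[
V_i(X)\ge\sum_{a\in N_i}f_a\ge\alpha K_i(\emptyset)\ge\alpha\max\{V_i^*(Y_j),\prop_i\}.
\]

\paragraph{$\rho$-USW.}
Let $\ell_o$ be the least load of a neighbor of $o$ just after $o$ is processed, with $\ell_o=1$ if $o$ has no neighbor. Set $u_a=\varphi(x_a)$ and $v_o=\rho-\varphi(\ell_o)$. These numbers are non-negative, and $u_a+v_o\ge\rho$ on every edge. Hence $\rho\cdot\opt\le\sum_au_a+\sum_ov_o$.

An item with $v_o>0$ is fully assigned. We can therefore recover $\sum_au_a+\sum_ov_o$ by charging $\varphi'(z)+v_o$ per unit whenever item $o$ flows into an agent $a$ whose current load is $z$. By \eqref{eq:phi}, this rate is always at most $1-\psi'(z)$. If $z>f_a$, the flow comes from Line~\ref{line:free}, so $z\le\ell_o$ and the rate is at most $\varphi'(z)+\rho-\varphi(z)\le1$. Consequently,
\[
\rho\cdot\opt\le\sum_{a}\Big(\int_0^{f_a}(1-\psi'(z))\dif z+x_a-f_a\Big)=\usw(X)-\sum_a\psi(f_a)\le\usw(X),
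\]
where the last step applies Lemma~\ref{lem:bal} to each class.
\end{proof}

\subsection{Impossibility Results}

\begin{theorem}\label{thm:cef}
Let $\alpha,\beta\in(0,1]$. Suppose that a deterministic online algorithm for divisible items, possibly wasteful, is $\alpha$-CEF and $\beta$-USW for every number of classes. Then $\alpha\le1-1/e$ and $\beta\le\rho(\alpha)$.
\end{theorem}

We use two lemmas, proved in Appendix~\ref{app}. A \emph{triangular sequence} on an ordered set of $b$ agents consists of $b$ items, of which the $t$-th is liked exactly by the agents in positions $t,\dots,b$. The first lemma is the bound of \citet{KVV} with initial loads; \citet{BS} use a version of it for the same purpose.

\begin{lemma}\label{lem:tri}
Suppose that $b$ agents have mean load $x$. If a triangular sequence is presented for a fresh uniformly random order of these agents, then any online algorithm gains at most $b(1-e^{x-1})+2$ from it in expectation.
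\end{lemma}

The second lemma will show that an algorithm gains nothing by serving two rival classes at different speeds.

\begin{lemma}\label{lem:pair}
Let $p_1,p_2:[0,T]\to(0,1]$ be continuous, piecewise linear, and non-increasing, with $p_1(0)=p_2(0)=1$. Let $\theta\in(0,1]$. If $\int_0^T\frac{-\mathrm dp_1}{p_2}\le\theta$ and $\int_0^T\frac{-\mathrm dp_2}{p_1}\le\theta$, then $p_1(T)+p_2(T)\ge2e^{-\theta}$.
\end{lemma}

The adversary pairs up the classes and lets the agents of each class drop out at the pace at which its partner is served. This makes the loads uneven. It also leaves each class ready to envy its partner, should the partner receive many more items. Giving every partner room for more items would cancel the welfare loss. So we hide the pairing, and show that a few classes can then stand in for almost all partners.

\begin{proof}[Proof of Theorem~\ref{thm:cef}]
Fix a large integer $n$, and let $q\to\infty$; asymptotic notation refers to $q$. There are $q$ left classes and $q$ right classes. Each has $n$ \emph{ordinary} agents and $q^2$ \emph{spare} agents. Let $H=2qn$ be the number of ordinary agents, and let $v_i$ be the current total load of the ordinary agents of class $i$. Put
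\[
\eta=\big(3(n+2)^{2n}\big)^{-n},\qquad h=\lceil(2/\eta)\ln(4q)\rceil=O(\log q).
\]
Let $\pi$ be a perfect pairing of left and right classes, to be chosen below.

\paragraph{The first phase.}
All ordinary agents start out \emph{active}. Each item of this phase is liked by all active agents and by the spare agents of the current \emph{witness} classes. After an item is allocated, class $i$ has a \emph{checkpoint} if $\lfloor v_i\rfloor$ has increased. It then retires its least loaded active agents, breaking ties by index, until exactly $\lfloor v_{\pi(i)}\rfloor$ of its agents are retired. Each class has at most $n$ checkpoints.

Let $D_i$ be the set of classes $j$ on the opposite side such that, at each checkpoint of $i$ so far, $v_j$ was at least the resulting number of retired agents of $i$. This set only shrinks, and it always contains $\pi(i)$.

The phase is divided into epochs. At the start of an epoch we choose, by a fixed rule that depends only on the sets $D_i$, a nonempty set of at most $h$ witnesses that meets every $D_i$ of size at least $\eta q$. Such a set exists, since $h$ independent random classes miss a given such $D_i$ with probability at most $e^{-\eta h/2}\le1/(4q)$. After each item and its checkpoints, we proceed as follows.
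\begin{itemize}
\item If $q^2$ items have arrived, or the spare agents have received at least $\sqrt q$ in the current epoch, the phase ends.
\item Otherwise, if the current epoch has had at least $q/n$ checkpoints, a new epoch starts.
\end{itemize}
There are at most $2n^2+1$ epochs. So only $o(q)$ classes are ever witnesses, and the spare agents receive $o(q)$ in total. In hindsight, all items of the phase can be matched to spare agents.

If the phase contains $q^2$ items, then $\beta\le(H+o(q))/q^2$, which is false for large $q$. We may thus assume that the spare agents receive at least $\sqrt q$ in the last epoch.

\paragraph{Choosing the pairing.}
Call a run of the first phase \emph{bad} if, on one of the two sides, more than $q/n$ classes end with $|D_i|<\eta q$. The adversary consults $\pi$ only to set the number of retired agents at a checkpoint. Since the algorithm is deterministic, the run is determined by the list of these numbers for each class. Hence there are at most $(n+2)^{2nq}$ runs.

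Because $\pi(i)\in D_i$, a given bad run arises from at most $\eta^{q/n}q^q$ pairings. The number of pairings with a bad run is therefore at most
\[
(n+2)^{2nq}\,\eta^{q/n}q^q=(q/3)^q<q!\,.
\]
Fix a pairing whose run is not bad. Below, $x_a$ is the load at the end of the first phase, and sums over $a$ range over ordinary agents.

\paragraph{The total load is large.}
Some witness of the last epoch receives at least $\sqrt q/h$ from that epoch's items. The spare agents of every witness of the epoch like all these items. By $\alpha$-CEF, the bundle of each such witness has total size at least $\alpha\sqrt q/h\ge n$ when the phase ends.

Consider a class $i$ that is never a witness, has $|D_i|\ge\eta q$ at the start of the last epoch, and has no checkpoint in that epoch before the last item arrives. For large $q$, all but $4q/n$ classes qualify. Take a witness $w$ of the last epoch that lies in $D_i$ at its start.

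List the ordinary agents of $i$ who retired before this epoch in order of retirement, followed by the other ordinary agents. Their neighborhoods are nested and increasing. Moreover, the $t$-th agent likes at least $t$ units of $Y_w$. For an agent retired before the epoch, this follows from $w\in D_i$; the others like every item. Filling the agents in this order shows that $V_i^*(Y_w)\ge n$. Thus $v_i=V_i(X)\ge\alpha n$, and summing over these classes gives
\begin{equation}\label{eq:large}
\sum_ax_a\ge\alpha H-4q .
\end{equation}

\paragraph{The loads are uneven.}
Fix $\theta\in(0,1]$ and partners $i,j$. Let $B_i$ be the sum of $\min\{x_a,\theta\}$ over the ordinary agents of $i$. View each item as being poured at constant speed, so that $v_i$ and $v_j$ are continuous and piecewise linear in time. If at some moment class $i$ has no active agents, or their mean load is at least $\theta$, then $B_i\le v_i$ at that moment. So while $v_i<B_i$, there are active agents and their mean load is below $\theta$. Retirements never decrease this mean.

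Let $y(v)$ be the value of $v_j$ when $v_i$ first equals $v$. Suppose that $v_i$ passes through $v\ge2$ during some item. At the latest earlier checkpoint of $i$, we had $v_i\ge\lfloor v-1\rfloor>v-2$. Hence at most $n+1-y(v-2)$ agents of $i$ are active. Their mean load therefore grows at rate at least $1/(n+1-y(v-2))$ per unit of $v_i$. With $b_i=\max\{B_i-2,0\}$, we obtain
\[
\int_0^{b_i}\frac{\mathrm dv}{n+1-y(v)}\le\theta .
\]
The same holds with $i$ and $j$ exchanged. It follows that the functions
\[
p_1=1-\frac{\min\{v_i,b_i\}}{n+1},\qquad p_2=1-\frac{\min\{v_j,b_j\}}{n+1}
\]
satisfy the assumptions of Lemma~\ref{lem:pair}. Thus $b_i+b_j\le2(n+1)(1-e^{-\theta})$, and so $B_i+B_j\le2n(1-e^{-\theta})+6$. Summing over the pairs,
\begin{equation}\label{eq:uneven}
\sum_a\min\{x_a,\theta\}\le(1-e^{-\theta})H+6q .
\end{equation}
Taking $\theta=1$ and comparing with \eqref{eq:large} gives $\alpha\le1-1/e+5/n$. Since $n$ is arbitrary, $\alpha\le1-1/e$. We may now apply Lemma~\ref{lem:mu}, which together with \eqref{eq:large} and \eqref{eq:uneven} yields
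\begin{equation}\label{eq:surplus}
\sum_a\psi(x_a)\le\alpha\kappa H+6q-\kappa(\alpha H-4q)\le10q .
\end{equation}

\paragraph{The second phase.}
Let $S$ be the set of ordinary agents with $x_a>\sigma$. Split $S$ into at most $n$ groups so that loads within a group differ by at most $1/n$. For each group in turn, present a triangular sequence in an order for which the gain is at most the bound of Lemma~\ref{lem:tri}. Since $e^{x-1}$ is $1$-Lipschitz on $[0,1]$, the total gain is at most $\sum_{a\in S}(1-e^{x_a-1})+2q+2n$.

Let $U=\sum_ax_a+o(q)$ be the welfare after the first phase. That phase has at least $U$ items, so $\opt\ge U+|S|$. By \eqref{eq:surplus}, the final matching $X$ satisfies, for large $q$,
\begin{align*}
\usw(X)-\rho\cdot\opt&\le cU+\sum_{a\in S}(c-e^{x_a-1})+2q+2n\\
&=\sum_a\psi(x_a)+2q+o(q)\le13q .
\end{align*}
By \eqref{eq:large}, $\opt\ge(2\alpha n-4)q$. Hence $\beta\le\rho+13/(2\alpha n-4)$, and letting $n\to\infty$ completes the proof.
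\end{proof}

\section{Randomized Algorithms for Indivisible Items}\label{sec:rand}

We now carry the guarantees of Theorem~\ref{thm:div} over to indivisible items. We do not round a fractional matching. Instead, we keep the ledgers on the probability space of \textsc{Ranking}, where a promise $f_a$ means that agent $a$ is matched whenever her rank is below $f_a$.

\subsection{Algorithm \FR}

\paragraph{Algorithm description.}
Each agent draws a random rank. An arriving item is offered to the classes in many rounds of turns. In its turn, a class takes the item if it has an unmatched neighbor of the item whose rank is below a threshold. If no class takes the item, it is placed as in \textsc{Ranking}. The thresholds are specified below. They depend on the graph revealed so far and \emph{not} on the realized ranks. The algorithm has an accuracy parameter $\varepsilon>0$, which we remove at the end.

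\begin{algorithm}[ht]
\caption{\FR}\label{alg:rand}
\DontPrintSemicolon
Draw independent uniform ranks $\omega_a\in[0,1]$ for $a\in N$\;
\For{the $t$-th arriving item $o$}{
 Set $L_o=\lceil2^t/\varepsilon\rceil$ and $\delta_o=1/L_o$\;
 \For{each round $1,\dots,L_o$, and within it the turn of each class $i=1,\dots,k$}{
  Update the ledger of class $i$ and obtain a threshold $\ell$\;
  If $o$ is unmatched and some unmatched $a\in N_{i,o}$ has $\omega_a<\ell$, match $o$ to such an agent of least rank\;
 }
 \emph{Final step:} if $o$ is unmatched, match it to its unmatched neighbor of least rank, if any\;
}
\end{algorithm}

We ignore the null event that two ranks coincide or that a rank is $0$ or $1$. For an item $o$, define the \emph{key} of a neighbor $a$ to be the pair $(t_a,\omega_a)$. Here $t_a$ is the first turn of her class whose threshold exceeds $\omega_a$, or $\infty$ if there is none. The item goes to its unmatched neighbor with the lexicographically least key. The \emph{run without $a$} uses the same thresholds and the same other ranks $\omega_{-a}$, but deletes agent $a$. As for \textsc{Ranking} \citep{DJK}, the two runs are closely related.

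\begin{lemma}\label{lem:del}
The actual run and the run without $a$ agree until $a$ is matched. When an item arrives, every agent who is unmatched in the run without $a$ is also unmatched in the actual run.
\end{lemma}

\begin{proof}
Deleting an agent who has not been chosen changes no choice, which gives the first statement. For the second, let $S'\subseteq S$ be the two sets of unmatched agents when an item arrives. If the item chooses $b$ from $S$ and $b\in S'$, then it also chooses $b$ from $S'$. So the inclusion persists.
\end{proof}

\paragraph{The thresholds.}
Class $i$ keeps a ledger on $Z=N_i\times[0,1]^N$, where $\nu$ is the product of the counting measure and the law of $\omega$. Its promise is a family of random variables $f_a(\omega)$, initially zero.

Consider a turn of class $i$ for item $o$, with all earlier thresholds fixed. For $a\in N_{i,o}$, define $g_a(\omega_{-a})$ from the run without $a$. If $o$ is already matched in that run, let $g_a=0$. Otherwise let $g_a$ be the least rank of an unmatched agent of $N_{i,o}\setminus\{a\}$ in that run, or $1$ if there is none. For $\ell\in[0,\tau]$, set
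\[
f_a^\ell=\max\{f_a,\min\{\ell,g_a\}\}\quad(a\in N_{i,o}),\qquad f_a^\ell=f_a\quad(a\in N_i\setminus N_{i,o}).
\]
Let $U^\ell$ be the event that $o$ is still unmatched after this turn if threshold $\ell$ is used, and put $C^\ell=N_{i,o}\times U^\ell$.

These choices meet the conditions of Lemma~\ref{lem:step}. Condition (a) is immediate. On $U^\ell$, no unmatched neighbor of $o$ has qualified in any of its turns up to and including this one. By Lemma~\ref{lem:del}, the same holds in the run without $a$. Hence $g_a\ge\ell$ on $U^\ell$, which gives (b). Condition (c) holds because $|f_a^\ell-f_a^{\ell'}|\le|\ell-\ell'|$ and $\Pr[U^\ell\triangle U^{\ell'}]\le|N|\,|\ell-\ell'|$.

We use the threshold and the update supplied by Lemma~\ref{lem:step} for $\delta=\delta_o$. Thus all ledgers stay balanced.

\begin{lemma}\label{lem:promise}
At all times, $f_a$ depends only on $\omega_{-a}$, and the following hold.
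\begin{enumerate}
\item[(i)] If $\omega_a<f_a$, then $a$ is matched.
\item[(ii)] If $a$ was matched in a turn, then $\omega_a<f_a$.
\item[(iii)] Each turn for item $o$ matches $o$ with probability at most $\delta_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds because each $g_a$ depends only on $\omega_{-a}$ and the thresholds are deterministic. Suppose that $a\in N_{i,o}$ is unmatched before a turn of class $i$. The two runs agree so far, so she receives $o$ in this turn exactly when $\omega_a<\min\{\ell,g_a\}$. Statements (i) and (ii) follow by induction.

They imply that if $a$ receives $o$ in this turn, then $f_a\le\omega_a<f_a^\ell$. By independence, this event has probability $\E[f_a^\ell-f_a]$. The sum of these probabilities over $a\in N_i$ is $\int(f^\ell-f)\dif\nu\le\delta_o$.
\end{proof}

\begin{theorem}\label{thm:rand}
For every $\alpha\in(0,1-1/e]$, there is a randomized online algorithm for indivisible items that is non-wasteful and, in expectation, $\alpha$-CEF, $\alpha$-CPROP, and $\rho(\alpha)$-USW.
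\end{theorem}

\begin{proof}
We show that \FR{} has these properties up to an additive $\varepsilon$ in the fairness inequalities, and then pass to a limit.

\paragraph{NW.} This is ensured by the final step.

\paragraph{CEF and CPROP.}
Fix a class $i$ and a set $R$ of claims attaining $K_i(\emptyset)$. Let $Q(\omega)=\{a:(a,\omega)\in C_R\}$. Among the $L_o$ claims of class $i$ for item $o$, let $m_o$ be the number outside $R$. Then
\[
K_i(\emptyset)=\E|Q|+\sum_om_o\delta_o .
\]
Call $o$ \emph{exposed} if $N_{i,o}\not\subseteq Q$. We claim that for every class $j$,
\[
\Pr[o\text{ is exposed and goes to class }j]\le(m_o+1)\delta_o,\qquad
\tfrac1k\Pr[o\text{ is exposed}]\le(m_o+1)\delta_o .
\]
This is trivial if $m_o=L_o$. Otherwise $R$ contains a claim from one of the first $m_o+1$ rounds. If $o$ is unmatched after the turn of that claim, then $N_{i,o}\subseteq Q$. So an exposed item is matched within the first $m_o+1$ rounds, and both bounds follow from Lemma~\ref{lem:promise}(iii).

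Apply \eqref{eq:cover} with the set $Q(\omega)$ and take expectations. Since $\sum_o\delta_o\le\varepsilon$, both $\E[V_i^*(Y_j)]$ and $V_i^*(\one/k)$ are at most $K_i(\emptyset)+\varepsilon$. By Lemma~\ref{lem:promise}(i), Lemma~\ref{lem:bal}, and \eqref{eq:prop},
\[
\E[V_i(X)]\ge\sum_{a\in N_i}\E[f_a]\ge\alpha K_i(\emptyset)\ge\alpha\max\{\E[V_i^*(Y_j)],\prop_i\}-\varepsilon .
\]

\paragraph{$\rho$-USW.}
When $o$ is matched to $a$, set $u_a=\varphi'(\omega_a)$. Set $v_o=\rho$ if this happens in a turn, and $v_o=\rho-\varphi(\omega_a)$ if it happens in the final step. Unmatched vertices get $0$. All these values are non-negative, and $v_o$ is non-increasing in the key of the agent who receives $o$.

Fix an edge $(a,o)$ and the ranks $\omega_{-a}$. By Lemma~\ref{lem:del}, for every $\omega_a$ the value $v_o$ is at least its value in the run without $a$. If that run matches $o$ in a turn, then $v_o=\rho$. Otherwise let $\zeta$ be the rank of the agent who receives $o$ in that run, or $1$ if there is none. Then $v_o\ge\rho-\varphi(\zeta)$. Also, $a$ is matched whenever $\omega_a<\zeta$: if she is still unmatched when $o$ arrives, the runs agree and her key is the least. So the conditional expectation of $u_a$ is at least $\varphi(\zeta)$. In both cases $\E[u_a+v_o\mid\omega_{-a}]\ge\rho$. Hence $\rho\cdot\opt\le\E[\sum_au_a+\sum_ov_o]$.

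By \eqref{eq:phi}, a matched pair $(a,o)$ always has $u_a+v_o\le1-\psi'(\omega_a)$. If $\omega_a\ge f_a$, the pair was formed in a final step by Lemma~\ref{lem:promise}(ii), and then $u_a+v_o\le1$. Since every agent with $\omega_a<f_a$ is matched,
\[
\sum_au_a+\sum_ov_o\le\usw(X)-\sum_{a:\,\omega_a<f_a}\psi'(\omega_a).
\]
As $f_a$ is independent of $\omega_a$, the last sum has expectation $\sum_a\E[\psi(f_a)]$. This is non-negative by Lemma~\ref{lem:bal}, so $\E[\usw(X)]\ge\rho\cdot\opt$.

\paragraph{Removing $\varepsilon$.}
Fix the agents and classes. There are countably many finite inputs, and each has finitely many indivisible matchings. By a diagonal argument, there is a sequence $\varepsilon\to0$ along which the output distribution converges on every input. The limits are consistent: restricting the distribution for an input to a prefix gives the distribution for that prefix. Sampling each decision from its conditional distribution given the earlier decisions therefore defines an online algorithm with these output distributions. It produces only non-wasteful matchings. On each input, the other guarantees are linear inequalities in the output distribution, so they hold in the limit without the additive error.
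\end{proof}

\subsection{Impossibility Results}

The ratio $1-1/e$ is the best possible for CPROP, since with a single class CPROP coincides with USW. At this ratio, randomization cannot improve our welfare guarantee.

\begin{theorem}\label{thm:cprop}
Suppose that a randomized online algorithm, for divisible or indivisible items, is $(1-1/e)$-CPROP and $\beta$-USW for every number of classes. Then $\beta\le\rho(1-1/e)$.
\end{theorem}

\begin{proof}
Here $\alpha=1-1/e$ and $\tau=1$. Take $n$ small classes of $n$ agents each and one large class of $n^2+n$ agents, and let $n\to\infty$. Order each small class independently and uniformly at random.

\paragraph{The first phase.}
There are $n$ rounds. The first has $2n$ items and the others have $n$ each. The items of round $t$ are liked by positions $t,\dots,n$ of every small class. If $t\le t_0=\lfloor\alpha n\rfloor$, they are also liked by the whole large class. Each small class has proportional share $n$: give the large class $n$ items of the first round, and give every small class one item of each round.

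Let $\lambda_t$ be the expected load of position $t$ after this phase, averaged over the small classes. Given the history through round $t$, the agents in positions $t,\dots,n$ are in uniformly random order. So each of these positions has average expected load $\lambda_t$ after round $t$. It follows that $\lambda_1\le2/n$ and $0\le\lambda_t-\lambda_{t-1}\le1/(n-t+1)$ for $t\ge2$. Thus $\Lambda_n(s)=\lambda_{\lceil sn\rceil}$ is non-decreasing on $(0,1)$, and
\[
\limsup_n\Lambda_n(s)\le\Lambda(s):=\min\{1,-\ln(1-s)\}.
\]
On the other hand, CPROP gives $\int_0^1\Lambda_n\ge\alpha=\int_0^1\Lambda$. Hence $\Lambda_n\to\Lambda$ in $L^1$.

Since $\Lambda(s)\to1$ as $s\uparrow\alpha$, monotonicity gives $\lambda_{t_0}\to1$. The rounds after $t_0$ therefore add at most $n^2(1-\lambda_{t_0})=o(n^2)$ in expectation. So the expected welfare of the phase is at most $(\alpha+o(1))n^2$.

\paragraph{The second phase.}
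For each $t>(1-e^{-\sigma})n$, present a triangular sequence on the $n$ agents in position $t$, in a fresh random order. By Lemma~\ref{lem:tri} and Jensen's inequality, the expected gain is at most
\[
n^2\int_{1-e^{-\sigma}}^1\big(1-e^{\Lambda(s)-1}\big)\dif s+o(n^2)=\Big(e^{-\sigma}-\frac{2-\sigma}{e}+o(1)\Big)n^2 .
\]
In hindsight, the first $t_0$ rounds can go to the large class and all items of the second phase can be matched. So $\opt\ge(\alpha+e^{-\sigma}-o(1))n^2$. By \eqref{eq:sigma}, we have $2-\sigma=e^\sigma(\alpha+e^{-\sigma})$. Therefore
\[
\beta\le1-\frac{2-\sigma}{e(\alpha+e^{-\sigma})}=1-e^{\sigma-1}=\rho.\qedhere
\]
\end{proof}

\section{Discussion}

Theorems~\ref{thm:div} and~\ref{thm:cef} determine all pairs of CEF and USW ratios that deterministic algorithms for divisible items can guarantee over any number of classes. They also show that non-wastefulness and an equally good CPROP ratio come at no further cost. Theorem~\ref{thm:rand} reaches the same pairs for indivisible items by randomization.

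Several questions remain. Our upper bounds need many classes; what is the trade-off for a fixed number? The proof of Theorem~\ref{thm:cef} reacts to the algorithm's decisions, so it does not bound randomized algorithms that need only be CEF in expectation. If only CPROP is required, we have determined the best welfare ratio at $\alpha=1-1/e$ and not below it. Finally, the thresholds of \FR{} are defined through expectations over all rank vectors, and it would be useful to obtain the same guarantees in polynomial time.

\appendix
\section{Omitted Material from Section~\ref{sec:div}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $r=\lfloor be^{x-1}\rfloor$. If $r=0$, the trivial bound $b$ suffices, so assume $r\ge1$. Let $y_t\le1$ be the expected amount of the $t$-th item that is assigned. After each item, the agent who drops out is uniform among those remaining, given the history. So after $b-r$ items, the last $r$ agents have expected mean load $x+\sum_{t\le b-r}y_t/(b-t+1)$. Later items can use only the remaining capacity of these agents. The expected gain is thus at most
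\[
r(1-x)+\sum_{t\le b-r}y_t\Big(1-\frac{r}{b-t+1}\Big)\le b-r\Big(x+\sum_{j=r+1}^b\frac1j\Big).
\]
The last sum is at least $\ln\frac{b+1}{r+1}\ge\ln\frac br-\frac1r\ge1-x-\frac1r$. Hence the gain is at most $b-r+1\le b(1-e^{x-1})+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $\mathrm d\ell_1=-\mathrm dp_1/p_2$ and $\mathrm d\ell_2=-\mathrm dp_2/p_1$. These are non-negative measures, each of mass at most $\theta$. Use the coordinates
\[
p_1=\sqrt2\,r\cos(\tfrac\pi4-\xi),\qquad p_2=\sqrt2\,r\sin(\tfrac\pi4-\xi),\qquad r>0,\quad |\xi|<\tfrac\pi4 .
\]
Then $p_1+p_2=2r\cos\xi$, and initially $r=1$ and $\xi=0$. Differentiating gives
\[
-\mathrm d\ln r=\frac{\cos2\xi}{2}\,(\mathrm d\ell_1+\mathrm d\ell_2),\qquad
\mathrm d\xi=\frac{\sin2\xi-1}{2}\dif\ell_1+\frac{\sin2\xi+1}{2}\dif\ell_2 .
\]
By symmetry we may assume that $x=\xi(T)\ge0$. For every $\xi$ we have $\cos2\xi+\tan x\sin2\xi\le\sec x$. Add $\tan x$ times the second equation to the first, and integrate. Since $\sec x\pm\tan x>0$, we obtain
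\[
-\ln r(T)+x\tan x\le\frac{\sec x-\tan x}{2}\,\theta+\frac{\sec x+\tan x}{2}\,\theta=\theta\sec x\le\theta+\sec x-1,
\]
where the last step uses $\theta\le1$. Therefore
\[
-\ln\frac{p_1(T)+p_2(T)}{2}\le\theta+\big(\sec x-1-x\tan x-\ln\cos x\big).
\]
The term in parentheses vanishes at $x=0$ and has derivative $(\sin x-x)\sec^2x\le0$. It is thus non-positive, and $p_1(T)+p_2(T)\ge2e^{-\theta}$.
\end{proof}

\end{document}
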